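# A Short Convergence Proof for Local-Global Updates Mixing via Transfer of Client Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

LG-Mix (Jiang et al., 2024) personalizes federated learning by mixing each client's own update with the server's update. Its main theorem gives a linear rate for wide two-layer ReLU networks. The existing proof partitions the neurons by activation pattern, bounds four error terms, and imports its central estimates from an earlier analysis of FedAvg. We give a self-contained proof consisting of two short lemmas and one induction. The key fact is that a client's update changes the predictions of *every* model near initialization by nearly the same vector, so mixing can be handled by linearity. The proof attains the stated width and learning rates, improves the local term by a factor equal to the number of clients, and allows clients of unequal size. With a separate argument, the same lemmas also cover client-dependent mixing ratios when the server learning rate is at most one.

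## 1 Introduction

In personalized federated learning, clients cooperate during training but keep separate models. In LG-Mix, proposed by Jiang, Le, Li and Dou (2024), each client takes several gradient steps and then moves along a convex combination of its own update and the aggregated one. Their Theorem 1 bounds the decrease of the training error in every round by a global term and a local term, both governed by the neural tangent kernel (NTK).

Three things make this theorem difficult. The network is not smooth, the residuals drift during the local steps, and an update computed on one model is applied to a different model. The original proof separates, for each sample, the neurons that can change sign from those that cannot. It introduces four families of time-dependent Gram matrices and bounds the resulting terms in two lemmas and four propositions. Two of the propositions are taken from Huang et al. (2021). The fact that the mixed iterates stay near initialization is used but not proved there.

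In this paper, we analyze one client's update before any mixing takes place. We show that it acts on every nearby model as the same fixed kernel applied to that client's residual, up to a small error. One round of LG-Mix is then a symmetric linear contraction plus a single remainder. The argument needs no partition of the neurons, no time-dependent Gram matrices, and no separate estimates for local and global updates. Beyond elementary calculus, linear algebra and probability, it uses only Hoeffding's inequality.

## 2 Related Works

**Convergence of Over-parameterized Networks.** The NTK is due to Jacot et al. (2018). We keep the general plan of Du et al. (2019): Gaussian anti-concentration stabilizes the kernel near initialization, and decay of the error keeps the weights there. Song & Yang (2019) used concentration over the neurons to reach a width of order $n^4\log^3(n/\delta)$, for a fixed least eigenvalue. We borrow two devices from Oymak & Soltanolkotabi (2019; 2020): averaging the Jacobian along a step, and a potential that adds the residual norm to the distance from initialization. These works treat centralized training. The short proof of Nguyen (2021) also avoids activation patterns, but it trains the output layer, which is frozen here.

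**NTK Analysis in Federated Learning.** The closest works are Jiang et al. (2024), whose proof is the only earlier one of this theorem that we know, and Huang et al. (2021), who treat FedAvg. Comparing the local residuals with the residual at the start of the round is an idea of the latter. Their method was extended to partial participation by Liu et al. (2023). Wang et al. (2023) extended it to shared and personalized neurons, where a full kernel and a block-diagonal kernel also appear. Our contribution is the reduction of the federated analysis to one estimate per client (Lemma 2).

## 3 Formulation

This section fixes the model and algorithm, which are those of Jiang et al. (2024, Appendix B).

### 3.1 The Neural Network

The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, with $\|x_i\|=1$. The nonempty sets $S_1,\dots,S_N$ partition $[n]$ among $N$ clients. For $w=(w_1,\dots,w_m)\in(\mathbb R^d)^m$ and $\phi(z)=\max(z,0)$, the network and its gradient at $x_i$ are

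$$f(w,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi(w_r^Tx),\qquad g_i(w)=\frac1{\sqrt m}\Big(a_rx_i\mathbb 1_{w_r^Tx_i\ge0}\Big)_{r\in[m]}.$$

The signs $a_r$ are uniform on $\{\pm1\}$ and are not trained. All clients start from the same $w(0)$, with $w_r(0)\sim\mathcal N(0,I)$. These random variables are all independent.

The Gram matrix is

$$H_{ij}=x_i^Tx_j\Pr_{z\sim\mathcal N(0,I)}\big[z^Tx_i\ge0,\ z^Tx_j\ge0\big],$$

and $H_c$ is its $S_c\times S_c$ block. Their least eigenvalues are $s=s^{(H)}_{\min}$ and $s_c=s^{(H_c)}_{\min}$, and we assume $s>0$. Note that $s\le s_c\le\frac12$ and $|H_{ij}|\le\frac12$, so $\|H\|\le n$.

### 3.2 The Algorithm

In round $t$, client $c$ sets $w_c(t,0)=w_c(t)$ and takes $K$ gradient steps on its squared loss:

$$w_c(t,k+1)=w_c(t,k)+\eta_l\sum_{j\in S_c}\big(y_j-f(w_c(t,k),x_j)\big)\,g_j(w_c(t,k)).\tag{1}$$

Its update is $\Delta w_c=w_c(t,K)-w_c(t)$. Given a ratio $\lambda(t)\in[0,1]$, the next model is

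$$w_c(t+1)=w_c(t)+\lambda(t)\,\Delta w_c+(1-\lambda(t))\frac{\eta_g}{N}\sum_{c'}\Delta w_{c'}.\tag{2}$$

The residual $\xi(t)=y-y(t)$ has entries $y_i-f(w_c(t),x_i)$ for $i\in S_c$. The vector $\xi_c(t)=y_c-y_c(t)\in\mathbb R^n$ agrees with $\xi(t)$ on $S_c$ and is zero elsewhere.

## 4 Convergence Analysis

Fix $\delta\in(0,1)$, and put $\tau=\eta_lK$ and $\ell=\log(4n/\delta)+\|y\|^2/n$.

**Theorem 1.** *Suppose that*

$$m\ge\Big(\frac{128\,n}{s}\Big)^4\ell,\qquad \tau\le\frac{s}{128\,n^2},\qquad \tau\eta_g\le\frac Nn.\tag{3}$$

*With probability at least $1-\delta$, for every sequence of ratios $\lambda(t)\in[0,1]$ and every $t$,*

$$\|\xi(t+1)\|^2\le\|\xi(t)\|^2-\frac{3\tau}{4}\Big[\frac{\eta_g(1-\lambda(t))}{N}\,s\,\|\xi(t)\|^2+\lambda(t)\sum_c s_c\|\xi_c(t)\|^2\Big].\tag{4}$$

*In particular, with $\zeta=\eta_lK/(2N)$,*

$$\|y-y(t+1)\|^2\le\|y-y(t)\|^2-\zeta\eta_g(1-\lambda(t))s^{(H)}_{\min}\|y-y(t)\|^2-\zeta\sum_c\lambda(t)s^{(H_c)}_{\min}\|y_c-y_c(t)\|^2.\tag{5}$$

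The proof shows that $\Delta w_c$ shifts the predictions of any model near $w(0)$ by about $\tau H\xi_c$. Summing with the weights in (2) gives

$$\xi(t+1)=(I-\tau A)\xi(t)+e,\qquad A=(1-\lambda(t))\frac{\eta_g}NH+\lambda(t)\operatorname{diag}(H_1,\dots,H_N),$$

where $e$ is small compared with the contraction. Appendix B contains the complete proof.

**Discussion on the convergence result.** Inequality (5) is the conclusion of Theorem 1 of Jiang et al. (2024). Their hypotheses use the letter $\lambda$ also for the least eigenvalue, and they compare with (3) as follows.

- *Width.* For bounded labels, the standing convention since Du et al. (2019), the first condition is $m=\Omega(s^{-4}n^4\log(n/\delta))$.
- *Learning rates.* The other two conditions allow $\eta_l=\mathcal O(s/(\kappa Kn^2))$ and $\eta_g=\mathcal O(1)$, where $\kappa\ge1$ is the condition number of $H$. The factor $\kappa$ is not needed.
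- *Gram matrix.* The original statement does not specify whether the eigenvalues belong to the limiting, initial or current Gram matrix. Appendix B.3 covers the finite-width readings as well.

The local term of (4) is $3N/2$ times that of (5), and we do not use the assumption $|S_c|=n/N$ made in the original proof. The ratios may depend on the trajectory in any way. Taking $\lambda(t)\equiv0$ recovers the FedAvg rate of Huang et al. (2021).

## 5 Conclusion

The convergence of LG-Mix follows from the fact that a client's update has nearly the same effect on all models near initialization. This gives a short, complete proof with a better rate. Appendix C, which is not needed for Theorem 1, applies the same fact to ratios that differ between clients.

## Appendix A Notation

| Notation | Description |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Euclidean (or spectral) norm, and $\ell_1$ norm |
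| $\lVert w\rVert_*=\max_r\lVert w_r\rVert$ | largest norm of a neuron |
| $R=(\ell/m)^{1/4}$ | radius; (3) gives $R\le s/(128n)$ |
| $\mathcal B=\{w:\lVert w-w(0)\rVert_*\le R\}$ | convex neighborhood of the initialization |
| $D=(4/s)\sqrt{n/m}$ | weight of the residual in the potential |

The definitions of $f$ and $g_i$ give, for all $v,w$,

$$\|g_j(w)\|_*\le\frac1{\sqrt m},\qquad|f(v,x_i)-f(w,x_i)|\le\sqrt m\,\|v-w\|_*,\qquad|\langle g_i(v),g_j(w)\rangle|\le1.\tag{6}$$

## Appendix B Global Convergence

### B.1 Useful Lemmas

All the randomness is handled in the first lemma. We use the inequality of Hoeffding (1963): an average of $m$ independent $[0,1]$-valued variables exceeds its mean by more than $R$ with probability at most $e^{-2mR^2}$, and the same holds for the lower tail.

**Lemma 1.** *For any width $m$, with probability at least $1-\delta$ both of the following hold:*

*(a) $|\langle g_i(v),g_j(w)\rangle-H_{ij}|\le2R$ for all $i,j\in[n]$ and all $v,w\in\mathcal B$;*

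*(b) $\|\xi(0)\|\le3\sqrt{n\ell}$.*

*Proof.* (a) The claim is trivial if $R>1$, so assume $m\ge\ell$. Fix $i,j$. Let $z_r=\min\{w_r(0)^Tx_i,\ w_r(0)^Tx_j\}$ and $p=\Pr[z_r\ge0]$, so that $H_{ij}=p\,x_i^Tx_j$. Likewise $\langle g_i(v),g_j(w)\rangle=\hat p\,x_i^Tx_j$, where $\hat p$ is the fraction of indices $r$ with $v_r^Tx_i\ge0$ and $w_r^Tx_j\ge0$. For all $v,w\in\mathcal B$,

$$\frac1m\sum_r\mathbb 1_{z_r\ge R}\ \le\ \hat p\ \le\ \frac1m\sum_r\mathbb 1_{z_r\ge-R}.$$

The outer averages do not depend on $v,w$. Since $z_r$ equals one of two standard Gaussians, it lies in a given interval of length $R$ with probability at most $2R/\sqrt{2\pi}\le R$. So both averages have mean within $R$ of $p$. By Hoeffding's inequality, the left one is at least $p-2R$ and the right one is at most $p+2R$, except with probability $2e^{-2mR^2}\le2e^{-2\ell}$. Over all pairs $i,j$, the failure probability is at most $2n^2e^{-2\ell}\le\delta/2$.

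(b) For a standard Gaussian $Z$ and an independent uniform sign $a$,

$$\mathbb E\,e^{\theta a\phi(Z)}=\mathbb E\cosh(\theta\phi(Z))\le\mathbb E\cosh(\theta Z)=e^{\theta^2/2}.$$

By independence, $\mathbb E\,e^{\theta f(w(0),x_i)}\le e^{\theta^2/2}$. Markov's inequality with $\theta=\pm\sqrt{2\ell}$ gives $|f(w(0),x_i)|\le\sqrt{2\ell}$ for all $i$, except with probability $2ne^{-\ell}\le\delta/2$. Then $\|\xi(0)\|\le\|y\|+\sqrt{2n\ell}\le3\sqrt{n\ell}$. □

From now on, assume (3) and the event of Lemma 1. The second lemma describes the effect of one client's update on an arbitrary model $v$.

**Lemma 2 (Transfer of a client update).** *Fix a round $t$ and a client $c$. Write $w^k=w_c(t,k)$ and $\xi_c=\xi_c(t)$.*

*(a) $\|w^k-w^0\|_*\le2\tau\|\xi_c\|_1/\sqrt m$ for all $k\le K$.*

*(b) If all $w^k$ lie in $\mathcal B$, then for every $v\in\mathcal B$ and every $i\in[n]$,*

$$\big|\langle g_i(v),\Delta w_c\rangle-\tau(H\xi_c)_i\big|\le\frac{\tau s}{32n}\|\xi_c\|_1.$$

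*Proof.* Let $\rho^k\in\mathbb R^n$ be the residual of $w^k$ on $S_c$, extended by zero, so that $\rho^0=\xi_c$. By (1) and (6),

$$\|w^{k+1}-w^k\|_*\le\frac{\eta_l\|\rho^k\|_1}{\sqrt m},\qquad\text{and hence}\qquad\|\rho^{k+1}-\rho^k\|_1\le\eta_ln\|\rho^k\|_1.$$

Since $\tau n\le\frac12$, induction on $k\le K$ gives

$$\|\rho^k-\rho^0\|_1\le\big((1+\eta_ln)^k-1\big)\|\xi_c\|_1\le2\tau n\|\xi_c\|_1.$$

In particular $\|\rho^k\|_1\le2\|\xi_c\|_1$, and summing the step lengths proves (a).

For (b), put $G^k_j=\langle g_i(v),g_j(w^k)\rangle$. By (1),

$$\langle g_i(v),\Delta w_c\rangle-\tau(H\xi_c)_i=\eta_l\sum_{k<K}\sum_j\Big[G^k_j(\rho^k_j-\rho^0_j)+(G^k_j-H_{ij})\rho^0_j\Big].$$

We have $|G^k_j|\le1$ and $|G^k_j-H_{ij}|\le2R$. So the absolute value is at most $\tau(2\tau n+2R)\|\xi_c\|_1$, and both $\tau n$ and $R$ are at most $s/(128n)$. □

### B.2 Proof of Theorem 1

We show by induction on $t$ that

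$$\|w_c(t)-w(0)\|_*+D\|\xi(t)\|\le R\qquad\text{for all }c,\tag{7}$$

and obtain (4) along the way. For $t=0$, Lemma 1(b) gives $D\|\xi(0)\|\le12nR^2/s\le R/10$.

Assume (7) at time $t$, and write

$$\xi=\xi(t),\quad\lambda=\lambda(t),\quad\alpha=(1-\lambda)\frac{\eta_g}N,\quad\mu=\tau(\alpha+\lambda)s,\quad A=\alpha H+\lambda\operatorname{diag}(H_1,\dots,H_N).$$

The number $\alpha+\lambda$ is a convex combination of $\eta_g/N$ and $1$, so (3) gives $\tau(\alpha+\lambda)n\le1$. Therefore

$$\mu I\preceq\tau A\preceq I.\tag{8}$$

By (2), the step $w_c(t+1)-w_c(t)$ is a combination of the updates $\Delta w_{c'}$ with coefficients in $[0,\alpha+\lambda]$. We sum each part of Lemma 2 with these coefficients, using $\sum_{c'}\|\xi_{c'}\|_1\le\sqrt n\|\xi\|$.

**The round stays in $\mathcal B$.** Lemma 2(a) gives

$$\|w_c(t,k)-w_c(t)\|_*\le\frac{\tau s}2D\|\xi\|,\qquad\|w_c(t+1)-w_c(t)\|_*\le\frac\mu2D\|\xi\|.\tag{9}$$

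Both bounds are at most $D\|\xi\|$. By (7), all $w_c(t,k)$ and $w_c(t+1)$ lie in $\mathcal B$.

**The round is nearly linear.** For all real $a,b$, we have $\phi(a+b)-\phi(a)=b\int_0^1\mathbb 1_{a+\theta b\ge0}\,d\theta$. Hence, for $i\in S_c$,

$$f(w_c(t+1),x_i)-f(w_c(t),x_i)=\int_0^1\big\langle g_i(v_\theta),\,w_c(t+1)-w_c(t)\big\rangle\,d\theta,$$

where $v_\theta=(1-\theta)w_c(t)+\theta w_c(t+1)\in\mathcal B$. By Lemma 2(b), the integrand differs from $\tau(\lambda H\xi_c+\alpha H\xi)_i=\tau(A\xi)_i$ by at most $\mu\|\xi\|/(32\sqrt n)$. Thus

$$\xi(t+1)=(I-\tau A)\xi+e,\qquad\|e\|\le\frac{\mu}{32}\|\xi\|.\tag{10}$$

**The round contracts.** By (8) and (10), $\|\xi(t+1)\|\le(1-\mu/2)\|\xi\|$. The second term of (7) therefore falls by at least $\frac\mu2D\|\xi\|$. By (9), the first term rises by at most this amount, so (7) holds at time $t+1$.

Finally, (8) gives $(I-\tau A)^2\preceq I-\tau A$, and so

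$$\|\xi(t+1)\|^2\le\xi^T(I-\tau A)\xi+\frac{3\mu}{32}\|\xi\|^2\le\|\xi\|^2-\frac{3\tau}4\,\xi^TA\xi.$$

Since $\xi^TA\xi\ge\alpha s\|\xi\|^2+\lambda\sum_cs_c\|\xi_c\|^2$, this proves (4), and (5) follows. □

### B.3 Finite-Width Gram Matrices

*In the conclusion.* Let $\hat H$ be any matrix whose $(i,j)$ entry is $\langle g_i(v),g_j(w)\rangle$ for some $v,w\in\mathcal B$, which may depend on $i,j$. This includes the initial Gram matrix $H(0)$ and the matrices $H(t,k)$ of Jiang et al. Lemma 1(a) gives $\|\hat H-H\|\le2nR\le s/64$. So the least eigenvalues of $\hat H$ and its diagonal blocks are at most $\frac{65}{64}s$ and $\frac{65}{64}s_c$. For a nonsymmetric matrix, we mean the minimum of its quadratic form on unit vectors. Since $\frac34\cdot\frac{64}{65}>\frac12$, inequality (4) implies (5) with these eigenvalues too.

*In the hypotheses.* Huang et al. state their conditions with the least eigenvalue $s_0$ of $H(0)$. Lemma 1 does not assume (3), and on its event $s\ge s_0-2nR$. If (3) holds with $s_0$ and $256$ in place of $s$ and $128$, then $s\ge s_0/2$, so (3) itself holds. The rest of the proof is deterministic and applies unchanged.

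## Appendix C Client-Dependent Ratios

Now let client $c$ use its own ratio $\lambda_c(t)\in[0,1]$ in (2). The matrix corresponding to $A$ is no longer symmetric, so (8) is unavailable. We treat $\eta_g\le1$, which includes plain averaging, and make no claim for larger $\eta_g$.

**Theorem 2.** *Assume (3) and $\eta_g\le1$. On the event of Lemma 1, for all ratios and all $t$,*

$$\|\xi(t+1)\|^2\le\|\xi(t)\|^2-\frac{3\tau}4\Big[\frac{\eta_g}Ns\|\xi(t)\|^2+\sum_c\lambda_c(t)s_c\|\xi_c(t)\|^2\Big].$$

In this range, the result strengthens Theorem 2 of Jiang et al., which is stated there without a separate proof. We read the extra factor $K$ in their global term as a misprint, because for fixed $\tau$ and large $K$ it would make the bound negative.

*Proof.* For $z\in\mathbb R^n$, define the seminorm $|z|_c=(s\,z_{S_c}^TH_c^{-1}z_{S_c})^{1/2}\le\|z_{S_c}\|$. We replace (7) by

$$\|w_c(t)-w(0)\|_*+2D\big(|\xi(t)|_c+4\|\xi(t)\|\big)\le R\qquad\text{for all }c.\tag{11}$$

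This holds at $t=0$ because $10D\|\xi(0)\|\le R$. Assume it at time $t$. If $\xi=\xi(t)$ is zero, nothing moves, so let $\xi\ne0$. Put $\gamma=\eta_g/N$ and

$$E=\gamma\,\xi^TH\xi+\sum_c\lambda_c\xi_c^TH\xi_c,\qquad h_c=\gamma\|\xi\|+\lambda_c\|\xi_c\|,\qquad b_c=\gamma\|\xi\|_1+\lambda_c\|\xi_c\|_1\le\sqrt n\,h_c.$$

Lemma 2(a) gives the first bound of (9), and also

$$\|w_c(t+1)-w_c(t)\|_*\le\tfrac12\tau sDh_c\le D\|\xi\|.\tag{12}$$

So the round stays in $\mathcal B$. Let $\Delta y=\xi-\xi(t+1)$. Integrating Lemma 2(b) as before gives, for $i\in S_c$,

$$\Delta y_i=\tau\big(\lambda_cH\xi_c+(1-\lambda_c)\gamma H\xi\big)_i+e_i,\qquad|e_i|\le\frac{\tau s\,b_c}{32n}.\tag{13}$$

**Decrease of the error.** We have $\gamma\,\xi_c^TH\xi\le\frac12\xi_c^TH\xi_c+\frac12\gamma^2\xi^TH\xi$ and $\gamma\sum_c\lambda_c\le1$. Therefore

$$\xi^T(\Delta y-e)=\tau\Big(E-\gamma\sum_c\lambda_c\xi_c^TH\xi\Big)\ge\frac{\tau E}2.$$

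Let $Q=\sum_cb_c\|\xi_c\|_1=\gamma\|\xi\|_1^2+\sum_c\lambda_c\|\xi_c\|_1^2$, so that $Q\le nE/s$. Then $|\xi^Te|\le\tau E/32$. Also $|\Delta y_i|\le\tau b_c$ and $b_c^2\le2Q$, so $\|\Delta y\|^2\le2n\tau^2Q\le\tau E/64$. Expanding $\|\xi-\Delta y\|^2$ gives

$$\|\xi(t+1)\|^2\le\|\xi\|^2-\frac34\tau E,\qquad\text{and hence}\qquad4\|\xi(t+1)\|\le4\|\xi\|-\frac{3\tau E}{2\|\xi\|}.\tag{14}$$

The first inequality implies the claimed bound.

**Preservation of (11).** Expanding the square and using $\tau\|H\|\le1$, we get

$$|\xi-\tau\lambda_cH\xi_c|_c^2\le|\xi|_c^2-\tau s\lambda_c\|\xi_c\|^2.$$

Since $|\xi|_c\le\|\xi_c\|$, it follows that $|\xi-\tau\lambda_cH\xi_c|_c\le|\xi|_c-\frac12\tau s\lambda_c\|\xi_c\|$.

Next, let $q$ be $H_c^{-1}(H\xi)_{S_c}$, extended by zero. Then $q^THq=q^TH\xi$, so Cauchy–Schwarz gives $q^THq\le\xi^TH\xi$. Consequently

$$|H\xi|_c=(s\,q^THq)^{1/2}\le(s\,\xi^TH\xi)^{1/2}\le\frac{\xi^TH\xi}{\|\xi\|}.$$

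Insert these two bounds into (13), and use $|e|_c\le\tau sh_c/32$ and $\gamma s\|\xi\|\le E/\|\xi\|$:

$$|\xi(t+1)|_c\le|\xi|_c-\frac{\tau s\lambda_c}2\|\xi_c\|+\frac{\tau E}{\|\xi\|}+\frac{\tau sh_c}{32}\le|\xi|_c-\frac{\tau sh_c}4+\frac{3\tau E}{2\|\xi\|}.$$

Adding the second inequality of (14) shows that the second term of (11) falls by at least $\frac12\tau sDh_c$. By (12), the first term rises by at most this amount. So (11) holds at time $t+1$. □
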